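# WEAK AND STRONG BAYESIAN ROBUSTNESS IN REGULARIZED OPTIMIZATION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

*Abstract:* A regularized estimate can be read as a posterior mode. Li and Goel (2006) classified its behavior under a growing conflict between prior and data by comparing the gradients of the log-prior and the log-likelihood. We give a short proof of their theorem. The distances from the posterior mode to the maximum likelihood estimate and to the prior mode are divided by their sum, after which each assertion about weak robustness takes one line. We also examine the assertion that priors in the intermediate class are not strongly robust. It is proved under differentiability alone when the likelihood is fixed or moves by translation, and under a local uniformity condition in general. An example shows that it is false when the likelihood may change shape freely.

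*Key words and phrases:* Bayesian robustness, flat-tailed prior, posterior mode, prior-data conflict, regularized optimization.

## 1. Introduction

Many estimates in statistical learning have the form

$$\tilde\theta=\arg\max_\theta\,\{l(\theta|Y)+\log\pi(\theta)\},\tag{1.1}$$

where $l$ is a log-likelihood and the penalty $-\log\pi$ comes from a prior density. Ridge regression (Hoerl and Kennard (1970)) and bridge regression (Frank and Friedman (1993)) are examples. If the prior is centered far from the values favored by the data, one would like $\tilde\theta$ to follow the data.

Heavy tails are the usual means of resolving such a conflict; see O'Hagan and Pericchi (2012) for a review. Pericchi and Smith (1992) studied posterior moments for a normal location parameter, and Gagnon (2023) studied the limiting posterior in regression as the prior location moves away. For the posterior mode, Li and Goel (2006, Theorem 1) identified three classes of priors, which give no robustness, weak robustness only, and strong robustness, respectively. Theirs is the only earlier proof of this theorem that we know. It starts from the stationarity equation for (1.1). For each of the first two classes, it then shows by a separate argument that a certain distance diverges, and uses this to estimate a ratio of distances.

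In this paper, we start from the same equation and remove both divergence arguments. The sum of the two distances involved diverges whatever the prior, so we use it as the unit of length. We also supply a step that is missing from the original proof for the intermediate class.

Section 2 gives the definitions and the theorem. Section 3 shows by example why one clause needs care in its formulation. The two proofs are compared in Section 4, and the proof of Theorem 1 is given in Section 5.

## 2. Robustness of the Posterior Mode

We first recall a measure of tail behavior and two notions of robustness, and then state the theorem. The definitions, the numbered assumptions and the three classes are due to Li and Goel (2006).

### 2.1. Measuring the tail of a prior

Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^p$ and $\nabla$ the gradient in $\theta$. The steepness of the prior at $\theta$ is

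$$\tau[\pi(\theta)]=\|\nabla\log\pi(\theta)\|.\tag{2.1}$$

It grows linearly for a Gaussian prior and is bounded for a $t$-prior.

### 2.2. Weak and strong robustness

Let $\hat\theta$, $\theta^*$ and $\tilde\theta$ be global maximizers of the likelihood, the prior and the posterior. Put

$$C=\|\hat\theta-\theta^*\|,\qquad r=\frac{\|\tilde\theta-\hat\theta\|}{\|\tilde\theta-\theta^*\|},\tag{2.2}$$

with $r=\infty$ if the denominator vanishes. A limit as $C\to\infty$ refers to a family of likelihood-prior pairs, each with a choice of these maximizers, on which $C$ is unbounded. The data, the prior, or both may vary over the family.

**Definitions.** *Weak Bayesian robustness* means that $r\to0$ as $C\to\infty$. *Strong Bayesian robustness* means that $\|\tilde\theta-\hat\theta\|$ is bounded over the family.

### 2.3. The main result

The constants $P,Q,A_i,B_i$ below are positive and common to the family, and the limit in (2.7) is uniform over the family. The inequalities in (2.3)–(2.8) are required for all $\theta\in\mathbb R^p$.

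**Assumption 1.** The functions $l(\theta|Y)$ and $\log\pi(\theta)$ are finite and differentiable on $\mathbb R^p$, and $\hat\theta$ is unique.

**Assumption 2A.**
$$\|\nabla l(\theta|Y)\|\le A_2\|\theta-\hat\theta\|^P.\tag{2.3}$$

**Assumption 2B.**
$$\|\nabla l(\theta|Y)\|\ge A_1\|\theta-\hat\theta\|^P.\tag{2.4}$$

Priors are classified relative to the exponent $P$.

**Class 1.** For some $Q\ge P$,
$$\tau[\pi(\theta)]\ge B_1\|\theta-\theta^*\|^Q.\tag{2.5}$$

**Class 2.** For some $Q<P$,
$$\tau[\pi(\theta)]\le B_2\|\theta-\theta^*\|^Q,\tag{2.6}$$
$$\tau[\pi(\theta)]\to\infty\quad\text{as }\|\theta-\theta^*\|\to\infty.\tag{2.7}$$

**Class 3.**
$$\tau[\pi(\theta)]\le B_3.\tag{2.8}$$

Since $l$ is continuous, for each $R>0$ there is a finite $M(R)$ such that

$$l(\hat\theta|Y)-l(\theta|Y)<M(R)\quad\text{whenever }\|\theta-\hat\theta\|\le R.\tag{2.9}$$

We say that (2.9) holds *uniformly* if $M(R)$, like the other constants, can be taken common to the family.

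**Theorem 1.** *Let Assumption 1 hold.*

1. *Under Assumption 2A, a Class 1 prior is not weakly robust. In fact, $r$ is bounded away from zero for $C\ge1$.*
2. *Under Assumption 2B, a Class 2 prior is weakly robust, with $r=O(C^{Q/P-1})$. When (2.9) holds uniformly, it is not strongly robust, and in fact $\|\tilde\theta-\hat\theta\|\to\infty$ as $C\to\infty$.*
3. *Under Assumption 2B, a Class 3 prior is strongly robust, with $\|\tilde\theta-\hat\theta\|\le(B_3/A_1)^{1/P}$.*

Li and Goel do not specify what varies as $C\to\infty$, and (2.9) does not appear in their statement. If the data are fixed and the prior moves, there is only one likelihood, so uniformity is automatic. It is also automatic if the data merely translate the log-likelihood, up to an additive constant. This covers the normal linear model with a fixed design $X$ of full column rank, which underlies all their robustness applications: with unit error variance, the left side of (2.9) is $\frac12\|X(\theta-\hat\theta)\|^2$. Thus we have the following result.

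**Corollary 1.** *If the function $u\mapsto l(\hat\theta+u|Y)-l(\hat\theta|Y)$ is the same throughout the family, then all conclusions of Theorem 1 hold under the hypotheses of Li and Goel alone.*

For other families, uniformity in (2.9) is used only for the failure of strong robustness in part 2. The next section shows that it cannot be omitted there.

## 3. A Nonlinear Normal Model

Let $Y\sim N(\sinh\theta,1)$ with $\theta\in\mathbb R$, fix the bridge prior $\pi(\theta)\propto\exp(-\frac23|\theta|^{3/2})$, and let $Y$ range over $\mathbb R$. Then $\theta^*=0$ and $\sinh\hat\theta=Y$, so $C$ is unbounded. Assumption 1 holds, and

$$|l'(\theta|Y)|=\cosh\theta\;|\sinh\theta-\sinh\hat\theta|\ge\cosh\theta\;|\theta-\hat\theta|.\tag{3.1}$$

Hence Assumption 2B holds for every $Y$ with $A_1=P=1$. Since $\tau[\pi(\theta)]=|\theta|^{1/2}$, the prior is in Class 2.

The log-posterior is continuous and tends to $-\infty$ as $|\theta|\to\infty$, so a mode $\tilde\theta$ exists. It satisfies $|l'(\tilde\theta|Y)|=|\tilde\theta|^{1/2}$. By (3.1) and $\cosh x\ge\max(1,|x|)$,

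$$|\tilde\theta-\hat\theta|\le\frac{|\tilde\theta|^{1/2}}{\cosh\tilde\theta}\le1\quad\text{for every }Y.\tag{3.2}$$

This Class 2 prior is therefore strongly robust. The likelihood sharpens as it moves away from the prior, which Assumption 2B permits.

## 4. Discussion

Li and Goel treat weak robustness for each of Classes 1 and 2 in four steps. They solve the gradient inequality for one distance, substitute the result in the triangle inequality, deduce by monotonicity that the other distance diverges, and return to the gradient inequality to estimate $r$. The distance shown to diverge is different in the two cases. The normalization in Section 5 makes the first three steps unnecessary, and the two lines (5.2) and (5.3) replace their eight displays (7.2)–(7.8) and (7.10). The stationarity identity (5.1) and the one-line argument for Class 3 are theirs.

For the failure of strong robustness, they infer after their (7.9) that $\|\tilde\theta-\hat\theta\|$ diverges because $\|\nabla l(\tilde\theta|Y)\|$ does. This presupposes that $\nabla l$ is bounded on each ball of fixed radius about $\hat\theta$, uniformly over the family. If that is granted, one sentence suffices: when $\|\tilde\theta-\hat\theta\|$ is bounded, so is $\tau[\pi(\tilde\theta)]$ by (5.1), hence so is $\|\tilde\theta-\theta^*\|$ by (2.7), and hence so is $C$.

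Such a bound is not among the hypotheses, however, and even a single differentiable function can have a locally unbounded gradient. The last paragraph of Section 5 therefore applies the same reasoning at a point near $\tilde\theta$. It needs only uniformity in (2.9), which the gradient bound would imply by the mean value theorem. The nearby point is found by subtracting a quadratic and maximizing. This standard device is an elementary form of the variational principles of Ekeland (1974) and Borwein and Preiss (1987); see also Hiriart-Urruty (1983). We do not use those principles themselves.

## 5. Proof of Theorem 1

**Proof.** Put $a=\|\tilde\theta-\hat\theta\|$, $b=\|\tilde\theta-\theta^*\|$ and $D=a+b$, so that $D\ge C$ by the triangle inequality. For $C\ge1$, write $a=tD$ and $b=(1-t)D$ with $0\le t\le1$; then $r=t/(1-t)$. The gradient of the log-posterior vanishes at $\tilde\theta$, so

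$$\|\nabla l(\tilde\theta|Y)\|=\tau[\pi(\tilde\theta)].\tag{5.1}$$

Inserting the hypotheses in (5.1) gives $B_1b^Q\le A_2a^P$ for Class 1, $A_1a^P\le B_2b^Q$ for Class 2, and $A_1a^P\le B_3$ for Class 3. The last inequality is part 3. Divide the other two by $D^P$.

For Class 1, since $Q\ge P$ and $D\ge1$,

$$A_2t^P\ge B_1(1-t)^QD^{Q-P}\ge B_1(1-t)^Q.\tag{5.2}$$

As $t\to0$, the left side tends to $0$ and the right side to $B_1>0$. So $t$, and with it $r\ge t$, is bounded away from zero. This is part 1.

For Class 2, since $Q<P$ and $D\ge C$,

$$A_1t^P\le B_2(1-t)^QD^{Q-P}\le B_2C^{Q-P}.\tag{5.3}$$

So $t\to0$ and $r=O(C^{Q/P-1})$ as $C\to\infty$, which is weak robustness.

To finish part 2, we show that $a\le R$ forces a bound on $C$. Let $M=M(R+1)$. On the sphere $\|\theta-\tilde\theta\|=1$, the maximality of $\tilde\theta$ and of $\hat\theta$, together with (2.9), gives

$$\log\pi(\theta)-\log\pi(\tilde\theta)\le l(\tilde\theta|Y)-l(\theta|Y)\le l(\hat\theta|Y)-l(\theta|Y)<M.\tag{5.4}$$

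Thus $\log\pi(\theta)-M\|\theta-\tilde\theta\|^2$ is smaller on this sphere than at its center, and so has a local maximum at some $z$ inside. There $\tau[\pi(z)]=2M\|z-\tilde\theta\|\le2M$. By (2.7), $\|z-\theta^*\|\le K$ for a constant $K=K(M)$ common to the family, whence $C\le R+1+K$. Since $R$ was arbitrary, $a\to\infty$ as $C\to\infty$. ∎
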